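# The Minimax Rate for Detecting Latent Communities under Distance Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logistic network formation model of Ma, Su and Zhang, with latent communities in the homophily slope and low-rank fixed effects, when the covariate is a function of the two nodes' characteristics alone. The restricted strong convexity condition behind the existing theory fails for every bounded covariate of this kind. For the covariate $\|X_i-X_j\|^\alpha$ in dimension $d$, with $0<\alpha<2$, we prove that the minimax fraction of misclassified nodes has order $D^{-d/(d+2\alpha)}$, where $D$ is the expected degree. This holds for every bound on the rank of the fixed effects above an explicit constant. For $|X_i-X_j|$, rank two suffices, the rate is $D^{-1/3}$, and the slope matrix must have no label symmetry for the communities to be identified. A multiscale likelihood estimator attains the rate at any diverging degree, with no condition on factor strength. For generic slopes and spatially mixed communities, so does a polynomial-time algorithm.

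## 1 Introduction

In empirical work on networks, homophily is usually measured by a distance, such as a gap in age or the mileage between two homes. The $n^2$ values of this regressor are generated by only $n$ node characteristics. Low-rank fixed effects are also generated by $n$ node characteristics, which are unobserved and may be related to the observed ones in any way. Suppose that latent communities differ in how strongly they respond to distance. How much of this difference can the fixed effects imitate, and how many nodes can still be classified?

These questions arise from Ma, Su and Zhang (2020), henceforth MSZ. They prove exact recovery of such communities at expected degree of order $\log n$, under a restricted strong convexity (RSC) condition. They support this condition with independent pair-level noise in the covariate. Their simulations and both of their applications use covariates without such noise, and they suggest that it may be unnecessary.

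We first show that RSC always fails without the noise. We then find what can be achieved for distances. The optimal error is a power of the degree, and exact recovery is impossible in the worst case even in a dense network.

The exponent has a simple origin. Consider the nodes in a cube of side $h$. By a Taylor expansion, a bounded number of factors reproduces their distances to the rest of the network, except at short range. What remains has size $h^\alpha$ and concerns about $Dh^d$ links per node. Memberships in the cube can therefore be concealed when $Dh^{d+2\alpha}$ is small. The main work is the converse. At every scale, fixed effects of bounded rank can conceal memberships in only boundedly many cubes, and an estimator that fits all scales at once loses no logarithmic factor.

Three lines of research are relevant. The first concerns optimal community detection. Minimax errors are exponentially small in the degree in block models (Zhang and Zhou, 2016), also with degree corrections (Gao et al., 2018). Exact recovery is possible at logarithmic degree in geometric models with distance-dependent edge laws (Gaudio and Jin, 2026; Hoeneveld, Otto and Sala, 2026). Kitamura and Laage (2024) cluster localized subnetworks when block probabilities vary smoothly with covariates, and Chen et al. (2016) stitch local labelings together. None of these models has an unrestricted low-rank term, which is the source of our polynomial rate.

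The second concerns regressors in the presence of latent factors. Moon and Weidner (2015) identify a common slope through the distance of the regressor from low-rank matrices. We apply their idea to every large submatrix at every scale. Chernozhukov et al. (2018) obtain RSC for heterogeneous slopes from idiosyncratic noise, and Ma, Ma and Yuan (2020) require a covariate of large stable rank. Graham (2017) and Zeleneev (2026) allow node-generated covariates but do not recover communities in the slope. Graham's fixed effects are additive, and Zeleneev matches nodes with equal fixed effects and different characteristics. To our knowledge, no consistency result was available in our setting.

The third supplies tools. Using the roughness of a regressor to remove a confounder is familiar in spatial statistics (Datta and Stein, 2025), although our confounder need not be smooth. Our first estimator follows the multiscale likelihood principle of Frick, Munk and Sieling (2014). Our second borrows exhaustive guessing on a few nodes from Arora, Karger and Karpinski (1999) and comparison across scales from Lepski (1990).

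Section 2 sets up the model and Section 3 describes the estimators. Section 4 gives the failure of RSC and the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$-th row of a matrix $F$ is $F_i$, the entrywise product is $\odot$, and $\Lambda(x)=1/(1+e^{-x})$. The positive constants $c$, $C$ and $A$ depend only on the constants in the assumptions and may change between occurrences. Throughout, $n$ is sufficiently large.

## 2 The Model and Basic Assumptions

### 2.1 The Model

Node $i$ has an observed characteristic $X_i\in[0,1)^d$, on which we condition, and a latent community $z_i^*\in[K]$, where $K\ge2$. The links $Y_{ij}=Y_{ji}$, $i<j$, are independent, $Y_{ii}=0$, and

$$
\mathbb P(Y_{ij}=1)=\Lambda(\log\zeta_n+L^*_{ij}),\qquad L^*=\Theta_0^*+W\odot\Theta_1^*,\qquad \Theta^*_{1,ij}=B^*_{z_i^*z_j^*}.
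$$

This is the model of MSZ with one covariate. Except in Section 4.1, we take

$$W_{ij}=\|X_i-X_j\|^\alpha,\qquad 0<\alpha<2.$$

We call $d=\alpha=1$ the *line case*. It is the covariate of the simulations in MSZ, here with bounded support.

A generic parameter is $\theta=(\Theta_0,z,B)$, with index matrix $L(\theta)$. We treat $\zeta_n\in(0,1]$ as known. Knowing its order is enough, since a constant can be absorbed into $\Theta_0$ by raising the rank by one. Put

$$D=n\zeta_n,\qquad h_*=D^{-1/(d+2\alpha)},\qquad \rho_n=h_*^d=D^{-d/(d+2\alpha)}.$$

The loss is $\operatorname{err}(z,z^*)=\min_\sigma n^{-1}\#\{i:\sigma(z_i)\ne z_i^*\}$, where $\sigma$ runs over the permutations of $[K]$.

### 2.2 Basic Assumptions

A *cell* is a half-open dyadic subcube of $[0,1)^d$ with side $h\in[h_*,1]$. Write $N(I)=\{i:X_i\in I\}$. A community is *present* in a cell $I$ of side $h$ if it has at least $\pi nh^d$ members in $N(I)$. The constants $r,\pi,b,\bar f,M_0,M_1$ are positive and fixed.

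**Assumption 1.** $D\to\infty$, and $|N(I)|\le\bar fnh^d$ for every cell $I$ of side $h$.

**Assumption 2.**

1. $\Theta_0^*$ is symmetric, has rank at most $r$, and has entries in $[-M_0,M_0]$. The matrix $B^*$ is symmetric with entries in $[-M_1,M_1]$.
2. Every community is present in the unit cube.
3. For every cell $I$ and all $k\ne l$, some community $m$ present in $I$ has $|B^*_{km}-B^*_{lm}|\ge b$.

The fixed effects may depend on $X$ and $z^*$ in any way, and their singular values may be arbitrarily small.

Part 3 holds for arbitrary memberships if the entries within each column of $B^*$ are $b$-separated and every cell has at least $K\pi nh^d$ nodes. It also holds if any two rows of $B^*$ differ by $b$ somewhere and every community is present in every cell. For i.i.d. $(X_i,z_i^*)$ with a density bounded above and away from zero, all these counting conditions hold with probability tending to one. This follows from Chernoff's bound, because there are at most $2n$ cells and $nh_*^d\ge n^{2\alpha/(d+2\alpha)}$.

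The line case needs an extra condition, for a reason given in Theorem 5.2.

**Assumption 3.** In the line case, every community is present in every cell, and $\max_{k,l}|B^*_{\sigma(k)\sigma(l)}-B^*_{kl}|\ge b$ for every permutation $\sigma\ne\mathrm{id}$.

The last assumption implies Assumption 3 and is used only for the polynomial-time algorithm.

**Assumption 4.** Every community is present in every cell, and each diagonal entry of $B^*$ differs by at least $b$ from every other entry of $B^*$.

## 3 The Estimation Algorithms

A *window* of side $h$ is a nonempty union of at most $w$ cells of side $h$, which need not be adjacent. The constant $w$ is specified below. Put $q=2r+1$ and

$$u_h=nh^{d+2\alpha},\qquad t_h=\frac1{\zeta_nh^{2\alpha}}=n\rho_n\Big(\frac{h_*}{h}\Big)^{2\alpha}.$$

### 3.1 Multiscale Likelihood Estimation

Take $w=3q$. Let $\ell_T(\theta)$ be the log-likelihood of the links with both ends in $N(T)$. Define $\widehat\theta=(\widehat\Theta_0,\widehat z,\widehat B)$ as a minimizer of

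$$
\mathcal D(\theta)=\max_{T}\ \frac{\max_{\theta'}\ell_T(\theta')-\ell_T(\theta)}{|N(T)|}.
$$

Here $T$ runs over all windows, and $\theta,\theta'$ run over the parameters that satisfy Assumption 2.1. Thus one parameter has to fit every small subnetwork as well as the whole network.

### 3.2 Estimation in Polynomial Time

Let $M=M_0+d^{\alpha/2}M_1$. The constants $Q_1,C_\lambda,\eta,p',p,C_R,C_t$ below are fixed in the proofs. Take $w=3(3Q_1+1)$ and $\bar t_h=C_tn\rho_n(h_*/h)^\alpha$. Steps 1 and 2 are run on each window $T$, with side $h$ and node set $N=N(T)$.

**Step 1: Low-rank estimation.** In the subnetwork on $N$, delete all links at the $\lfloor e^{-M}/\zeta_n\rfloor$ nodes of highest degree. Call the resulting adjacency matrix $Y^T$. Let $\psi(x)=\Lambda(\log\zeta_n+x)/\zeta_n$ on $[-M,M]$, extended linearly with matching slopes, and let $\Psi'=\psi$. For $R\subset N$, define

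$$
F^R=\arg\min_{F\in\mathbb R^{R\times N}}\sum_{i\in R,\,j\in N}\big[\Psi(F_{ij})-\zeta_n^{-1}Y^T_{ij}F_{ij}\big]+2\lambda\|F\|_*,\qquad \lambda=C_\lambda\sqrt{u_ht_h}.
$$

Start with $R=N$. While $|R|\ge C_Rt_h$, compute $F^R$ and its best rank-$p$ approximation. For the $\lceil|R|/2\rceil$ rows with the smallest approximation residuals, set $\widetilde L_i=F_i^R$ and remove them from $R$. Set the rows left at the end to zero.

**Step 2: Column- and row-wise regressions.** A *guess* consists of a symmetric matrix $B$ with entries in $[-M_1,M_1]$ and at most $p'$ anchor nodes $s\in N$. Each anchor carries a label $k_s$ and a vector $a_s\in[-1,1]^r$. All numerical entries are multiples of $1/n$. For each guess and all $i,j\in N$, compute

$$
(\widehat v_j,m_j)\in\arg\min_{v,m}\sum_s(\widetilde L_{sj}-a_s^\top v-W_{sj}B_{k_sm})^2,
$$

$$
(\widehat a_i,z_i^T)\in\arg\min_{a,k}\sum_{j\in N}(\widetilde L_{ij}-a^\top\widehat v_j-W_{ij}B_{km_j})^2.
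$$

Row $i$ is *fitted* if the second minimum is at most $\eta u_h$. Keep a guess with the most fitted rows, together with its labels $z^T$.

The window of side one is processed first, and its retained matrix is called $B^{(0)}$. In all other windows, only guesses with $\max_{k,l}|B_{kl}-B^{(0)}_{kl}|\le b/4$ are allowed.

**Step 3: Coarse-to-fine classification.** Let $I^+=I$, except in the line case, where $I^+$ is the union of $I$ and its adjacent cells of the same side. Start from the labels of the window of side one. With $j_0=\lceil2/\alpha\rceil$, visit the scales $h=2^{-j_0},2^{-2j_0},\dots$ as long as $h\ge Ah_*$.

At scale $h$, consider each family of $3Q_1+1$ cells and its window $T=\bigcup I^+$. Suppose that $z^T$ differs from the current labels at more than $4\bar t_h$ nodes in each of $2Q_1+1$ cells of the family. Then overwrite the current labels by $z^T$ on those $2Q_1+1$ cells. Repeat until no such family remains, or $n$ overwrites have been made. The final labels are $\widetilde z$.

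The algorithm uses polynomially many convex minimizations, singular value decompositions and least squares fits. The degree of the polynomial is very large, so its purpose is theoretical.

## 4 Statistical Properties of the Estimators

### 4.1 Failure of Restricted Strong Convexity

We first recall Assumption 4 of MSZ. The true coefficient matrices are $\log\zeta_n+\Theta_0^*$ for $l=0$ and $\Theta_1^*$ for $l=1$. Let $\mathcal P_l(\Delta)$ project $\Delta$ on both sides onto the orthogonal complements of the column and row spaces of the $l$-th matrix, and let $\mathcal M_l(\Delta)=\Delta-\mathcal P_l(\Delta)$.

The assumption requires, for every $c_1>0$, constants $\kappa,c_2,c_3>0$ with the following property. With probability tending to one, every pair in the cone $\sum_l\|\mathcal P_l(\Delta_l)\|_*\le c_1\sum_l\|\mathcal M_l(\Delta_l)\|_*$ satisfies

$$
\sum_l\|\Delta_l\|_F^2\le\frac{c_2n\log n}{\zeta_n}\quad\text{or}\quad\|\Delta_0+W\odot\Delta_1\|_F^2\ge\kappa\sum_l\|\Delta_l\|_F^2-\frac{c_3n\log n}{\zeta_n}.\tag{4.1}
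$$

**Theorem 4.1.** *Let the $X_i$ be i.i.d. on any measurable space, and let $W_{ij}=g(X_i,X_j)$ with $g$ measurable and $|g|\le M_W$. Suppose $D/\log n\to\infty$. Suppose, as in MSZ, that the row space of $\Theta_1^*$ contains a vector $v$ with $\|v\|^2=n$ and $\max_j|v_j|\le M_v$. Take $c_1=M_W$ and any $\kappa,c_2,c_3>0$. Then, with probability tending to one, the cone contains a pair with bounded entries that violates both inequalities in (4.1).*

MSZ observe a failure of this kind for discrete $X_i$. Theorem 4.1 shows that neither continuous $X_i$ nor a rough $g$ helps. This is consistent with their Table 1, where the mean squared error of the penalized estimator of $\Theta_1^*$ is nearly constant as $n$ triples.

### 4.2 Error Bounds

**Theorem 4.2.** *Let Assumptions 1–3 hold. With probability at least $1-2/n$, the multiscale likelihood estimator satisfies the following after one relabeling.*

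1. *$\operatorname{err}(\widehat z,z^*)\le C\rho_n$.*
2. *$\max_{k,l}|\widehat B_{kl}-B^*_{kl}|\le CD^{-1/2}$ and $n^{-2}\|\widehat\Theta_1-\Theta_1^*\|_F^2\le C\rho_n$, where $\widehat\Theta_{1,ij}=\widehat B_{\widehat z_i\widehat z_j}$.*
3. *For every dyadic $h\in[Ah_*,1]$, all but $Cn/(Dh^{2\alpha})$ of the misclassified nodes lie in at most $C$ cells of side $h$.*

**Theorem 4.3.** *Let Assumptions 1, 2 and 4 hold. For suitable constants in Section 3.2, $\operatorname{err}(\widetilde z,z^*)\le C\rho_n$ with probability at least $1-1/n$.*

We make three comments. First, the degree may diverge arbitrarily slowly, and $r$ is only an upper bound on the rank. Second, the exponent does not depend on $r$. Third, the proof shows that the off-diagonal entries of $L^*$ are estimated with mean squared error $O(1/D)$. The slower rate $\rho_n$ is the cost of splitting $L^*$ into its two components.

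## 5 Lower Bounds for Classification

### 5.1 The Minimax Rate

Put $s_0=\max\{\lceil\alpha\rceil,\lfloor\alpha+d/2\rfloor\}$ and $r_0=\binom{d+s_0}{d}$. Then $r_0=2$ in the line case, and $r_0=6$ for Euclidean distance in the plane.

**Theorem 5.1.** *Let Assumption 1 hold, let $r\ge r_0$, and let $M_0$ exceed a constant depending only on $(d,\alpha,M_1)$. Fix any $(z^0,B)$ satisfying Assumptions 2 and 3 with $2\pi$ in place of $\pi$. Then there is a finite family of parameters, all with slope matrix $B$ and all satisfying Assumptions 2 and 3, such that*

$$
\inf_{\check z}\max_\theta\ \mathbb P_\theta\big(\operatorname{err}(\check z,z)\ge c\rho_n\big)\ \ge\ 1-Ce^{-cn\rho_n}.
$$

*The same bound holds for estimators of $\Theta_1$ under the loss $n^{-2}\|\check\Theta_1-\Theta_1\|_F^2$. The statement also holds with Assumption 4 in place of Assumption 3. In the line case, every $\Theta_0$ in the family has rank two, with both nonzero singular values of order $n$.*

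Hence $\rho_n$ is the minimax rate for both losses. In a dense network on the line, every procedure misclassifies at least $cn^{2/3}$ nodes in the worst case. This is so even if $B$ is known and the fixed effects consist of two strong factors.

The least favorable parameters make the row-wise regressions of some nodes nearly collinear. Assumptions 6 and 7 of MSZ exclude this by restricting how the fixed effects relate to $X$. Theorem 5.1 gives the cost of leaving that relation unrestricted. It does not preclude faster rates on smaller classes of fixed effects.

### 5.2 Label Symmetries on the Line

**Theorem 5.2.** *In the line case, let every community of $z$ be present in every cell. Suppose that $B_{\sigma(k)\sigma(l)}=B_{kl}$ for all $k,l$ and some permutation $\sigma\ne\mathrm{id}$. Let $z'_i=z_i$ if $X_i<1/2$, and $z'_i=\sigma(z_i)$ otherwise. Then $\operatorname{err}(z,z')\ge\pi/2$, and*

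$$L(G,z,B)=L(G',z',B)$$

*for symmetric matrices $G,G'$ with entries bounded by $2M_1$ and rank at most $2(K-1)$. If $\sigma$ is a transposition, their rank is at most two.*

Thus two communities with $B_{11}=B_{22}$ are not identified on the line once $r\ge2$ and $M_0\ge 2M_1$. By Theorem 4.2, this obstruction is absent for every other $(d,\alpha)$.

The slope matrix in Model 1, Case 2 of MSZ is invariant under exchanging communities 1 and 3. The identity in Theorem 5.2 holds for unbounded $X_i$ and any cut point. That design is therefore observationally equivalent to one with different communities and fixed effects of rank at most six.

## 6 Conclusion

When homophily is a distance, low-rank fixed effects can conceal the memberships in boundedly many regions of diameter about $D^{-1/(d+2\alpha)}$. Up to a constant factor, this accounts for the whole minimax error. We have not determined the rate for $1\le r<r_0$, where only our upper bound applies. A practical algorithm with the optimal rate also remains to be found.

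# Appendix

## A Proofs of the Main Results

### A.1 Proof of Theorem 4.1

Let $\mu$ be the law of $X_i$ and put $\delta=\kappa/(2M_v^2)$. There is a finite measurable partition such that the average $\bar g$ of $g$ over products of its atoms satisfies $\iint(g-\bar g)^2\,d\mu\,d\mu\le\delta$. Hence some atom $S$ with $\mu(S)>0$ satisfies

$$\int_S\int(g(x,y)-\varphi(y))^2\,d\mu(y)\,d\mu(x)\le\delta\mu(S),$$

where $\varphi=\bar g(x,\cdot)$ for $x\in S$. Note that $|\varphi|\le M_W$. Set

$$\Delta_{1,ij}=\mathbf 1\{X_i\in S\}v_j,\qquad\Delta_{0,ij}=-\mathbf 1\{X_i\in S\}\varphi(X_j)v_j.$$

Both matrices have rank at most one, and $\mathcal P_1(\Delta_1)=0$. The pair lies in the cone because

$$\|\mathcal P_0(\Delta_0)\|_*\le\|\Delta_0\|_F\le M_W\|\Delta_1\|_F=M_W\|\mathcal M_1(\Delta_1)\|_*.$$

By the laws of large numbers for averages and for U-statistics,

$$\|\Delta_1\|_F^2=n^2(\mu(S)+o_p(1)),\qquad\|\Delta_0+W\odot\Delta_1\|_F^2\le n^2(\kappa\mu(S)/2+o_p(1)).$$

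Since $n\log n/\zeta_n=o(n^2)$, both inequalities in (4.1) fail. ∎

### A.2 Proof of Theorem 4.2

Write $\|F\|_T^2=\sum_{i<j\in N(T)}F_{ij}^2$ and $\Delta=L(\widehat\theta)-L^*$. On the event of Lemma B.2, $\mathcal D(\widehat\theta)\le\mathcal D(\theta^*)\le C$. Hence $\ell_T(\widehat\theta)\ge\ell_T(\theta^*)-C|N(T)|$, and the same lemma gives

$$\|\Delta\|_T^2\le Cnh^d/\zeta_n=Cu_ht_h\quad\text{for every window $T$ of side }h.\tag{A.1}$$

The rest of the proof is deterministic. Let $N_{kl}=\{i:z_i^*=k,\ \widehat z_i=l\}$. On $N_{kl}\times N_{k'l'}$,

$$\Delta=(\widehat B_{ll'}-B^*_{kk'})W+(\widehat\Theta_0-\Theta_0^*),$$

and the last matrix has rank at most $2r$. Suppose that $N_{kl}\cap N(I)$ and $N_{k'l'}\cap N(I)$ form an $\epsilon$-spread pair in a cell $I$ of side $h\ge Ah_*$, as defined before Lemma B.3. That lemma and (A.1) give

$$|\widehat B_{ll'}-B^*_{kk'}|\le C_\epsilon\sqrt{t_h/(nh^d)}=C_\epsilon(h_*/h)^{\alpha+d/2}\le b/4,\tag{A.2}$$

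provided $A$ is large in terms of $\epsilon$.

**Step 1: One relabeling works in all cells.** We show that, after relabeling, $\max_{k,l}|\widehat B_{kl}-B^*_{kl}|\le CD^{-1/2}$ and, for some constant $\epsilon>0$,

$$|N_{mm}\cap N(I)|\ge\epsilon nh^d\quad\text{whenever $m$ is present in a cell $I$ of side }h\ge Ah_*.\tag{A.3}$$

Call $(k,l)$ *heavy* in $I$ if $|N_{kl}\cap N(I)|\ge\pi nh^d/K$. For every community $k$ present in $I$, some pair $(k,l)$ is heavy.

Suppose first that we are not in the line case, and take $\epsilon=2^{-d}\pi/K$. Choose heavy pairs $(k,\sigma(k))$ in the unit cube. By (A.2), $|\widehat B_{\sigma(k)\sigma(k')}-B^*_{kk'}|\le CD^{-1/2}$. Any two rows of $B^*$ differ by $b$ somewhere, so $\sigma$ is injective. Relabel so that $\sigma=\mathrm{id}$.

We now show by induction down the scales that all heavy pairs are diagonal, which implies (A.3). Suppose $(k,l)$ is heavy in $I$ and $k\ne l$. Let $I'$ be the parent of $I$, or $I$ itself if it is the unit cube. Take $m$ present in $I'$ with $|B^*_{km}-B^*_{lm}|\ge b$. The pair $(m,m)$ is heavy in $I'$, by the choice of $\sigma$ or by induction. Applying (A.2) in $I'$ gives $|\widehat B_{lm}-B^*_{km}|\le b/4$. This contradicts $|\widehat B_{lm}-B^*_{lm}|\le b/4$.

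In the line case, split $I$ into $n_0$ equal cells, where $n_0\ge(2q+1)K^K$ is a fixed power of two and $A\ge n_0$. In each of them, choose a map $\sigma$ with all pairs $(k,\sigma(k))$ heavy. Some map $\sigma_I$ is chosen at least $2q+1$ times. With $\epsilon=\pi/(Kn_0)$, the bound (A.2) then applies to $|\widehat B_{\sigma_I(k)\sigma_I(k')}-B^*_{kk'}|$ for all $k,k'$. As before, $\sigma_I$ is a permutation. For two cells $I$ and $I'$, the permutation $\sigma_{I'}^{-1}\sigma_I$ changes the entries of $B^*$ by at most $b/2$. By Assumption 3 it is the identity. Relabeling by the common permutation proves the claim.

**Step 2: Few cells contain many errors.** Fix $k\ne l$ and a dyadic $h\ge Ah_*$. Call a cell of side $h$ *crowded* if it contains more than $C_2t_h$ nodes of $N_{kl}$. Let $Q$ be given by Lemma B.4 for the $\epsilon$ in (A.3).

Suppose there are $KQ$ crowded cells. Then a single community $m$ with $|B^*_{km}-B^*_{lm}|\ge b$ is present in $Q$ of them, and $|\widehat B_{lm}-B^*_{km}|\ge b/2$. By (A.3), Lemma B.4 applies with the column set $N_{mm}$. It selects $q$ crowded cells and a window $T$. From $N_{kl}$ we can form more than $C_2t_h$ disjoint $q$-tuples, each with one node in every selected cell. Summing the bound of the lemma over these tuples gives

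$$\|\Delta\|_T^2\ge c\,b^2C_2t_hu_h.$$

For large $C_2$ this contradicts (A.1). So each scale has fewer than $KQ$ crowded cells.

**Step 3: Summing over scales.** Take a node of $N_{kl}$ whose cell of side $h$ is not crowded. The largest uncrowded cell containing it is either the unit cube or a child of a crowded cell. There are at most $2^dKQ$ such cells at each scale. The number of these nodes is therefore at most

$$2^dKQ\,C_2\sum_{\text{dyadic }h'\ge h}t_{h'}\le Ct_h.$$

Summing over $k\ne l$ proves part 3. Now take the smallest dyadic $h\ge Ah_*$. Then $t_h\le n\rho_n$, and the crowded cells hold at most $Cn\rho_n$ nodes by Assumption 1. This proves part 1. Part 2 follows from Step 1 and

$$n^{-2}\|\widehat\Theta_1-\Theta_1^*\|_F^2\le C/D+Cn^{-1}\#\{i:\widehat z_i\ne z_i^*\}\le C\rho_n.\qquad∎$$

### A.3 Proof of Theorem 4.3

We use two elementary facts.

**(F1)** On any cube of side $h'$, the function $x\mapsto\|x-y\|^\alpha$ is within $Ch'^\alpha$ of an affine function, uniformly in $y$. Indeed, it is $\alpha$-Hölder if $\alpha\le1$, and its gradient is $(\alpha-1)$-Hölder otherwise.

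**(F2)** A finite set of vectors spanning a space of dimension $k$ has $k$ members of which all others are linear combinations with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume and apply Cramer's rule.

Let $Q$ be given by Lemma B.4 with $\epsilon=\pi$, and set $Q_1=K^2Q$. This fixes $w$. The tolerance $\eta$ is chosen in Step 2 below, and then $\gamma$ and $\delta\le\eta$ are chosen in Step 1. We work on the event of Lemma B.1. Call row $i$ of a window *good* if $\|\widetilde L_i-L_i^*\|^2\le\delta u_h$, with rows restricted to the columns in the window. By Lemma B.5, all but $\bar t_h$ rows are good.

**Step 1: Some guess fits all good rows.** By (F2), $\Theta^*_{0,ij}=a_i^\top v_j$ with $a_i\in[-1,1]^r$ and $v_j\in[-M_0,M_0]^r$. Round $a_i$ and $B^*$ to grid values $\bar a_i$ and $\bar B$, and put $\bar L_{ij}=\bar a_i^\top v_j+W_{ij}\bar B_{z_i^*z_j^*}$. Since $u_h\ge1$, we have $\|\bar L_i-L_i^*\|^2\le C/n\le\delta u_h$.

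Cut the window into cubes of side $\gamma h$, where $1/\gamma$ is an integer. Group the good rows by cube and by true community. Within each group, apply (F2) to the vectors $(1,X_i,\bar a_i)$. This gives at most $p'=K(d+r+1)w\gamma^{-d}$ anchors in total. Consider the guess made of these anchors, their true labels, their vectors $\bar a_s$, and $\bar B$. Put

$$e_{ij}=\bar a_i^\top\widehat v_j+W_{ij}\bar B_{z_i^*m_j}-\bar L_{ij}.$$

The pair $(v_j,z_j^*)$ is feasible in the column regression. Hence, summing over the anchors,

$$\sum_s\|e_s\|^2\le4\sum_s\|\widetilde L_s-\bar L_s\|^2\le16p'\delta u_h.$$

For a good row $i$, write $(1,X_i,\bar a_i)=\sum_s\xi_s(1,X_s,\bar a_s)$ over the anchors of its group, with $|\xi_s|\le1$. By (F1),

$$\Big|e_{ij}-\sum_s\xi_se_{sj}\Big|\le2M_1\Big|W_{ij}-\sum_s\xi_sW_{sj}\Big|\le C(\gamma h)^\alpha.$$

The row criterion at $(\bar a_i,z_i^*)$ is thus at most $C(p'\delta+\gamma^{2\alpha})u_h$. This is at most $\eta u_h$ if we take $\gamma$ small and then $\delta$ small.

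Call a row *regular* if it is good and is fitted by the retained guess. Whenever the guess above is allowed, all but $2\bar t_h$ rows are regular. For the retained guess, let $\widehat L_{ij}=\widehat a_i^\top\widehat v_j+W_{ij}B_{z_i^Tm_j}$. Every regular row satisfies

$$\|\widehat L_i-L_i^*\|^2\le4\eta u_h.\tag{A.4}$$

**Step 2: The local labels are accurate.** Begin with the window of side one, where $\bar t_1=o(n)$. Split it into a fixed number $n_0\ge(2q+1)K^{2K}$ of equal cells. In each cell, choose maps $\sigma,\sigma'$ such that, for every community $k$:

- at least $\pi n/(2Kn_0)$ of its regular rows have $z_i^T=\sigma(k)$;
- at least $\pi n/(2Kn_0)$ of its columns have $m_j=\sigma'(k)$.

One pair of maps is chosen in at least $2q+1$ cells. For this pair, Lemma B.3 and (A.4) give

$$|B^{(0)}_{\sigma(k)\sigma'(l)}-B^*_{kl}|\le C\sqrt\eta\le b/8$$

when $\eta$ is small. By Assumption 4, both maps are permutations. Since $B^{(0)}$ is symmetric, the entry of $B^*$ in position $(\sigma^{-1}\sigma'(k),\sigma'^{-1}\sigma(k))$ is within $b/4$ of $B^*_{kk}$. Assumption 4 then forces $\sigma=\sigma'$. Relabel the truth so that both are the identity.

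It follows that the guess of Step 1 is allowed in every window. Moreover, every allowed $B$ satisfies $|B_{lm}-B^*_{kk}|\ge b/2$ for all $l\ne k$ and all $m$.

Now take a family of cells of side $h\ge Ah_*$ and its window $T$. Suppose that $Q$ of these cells each contain a regular row with $z_i^*=k$ and $z_i^T=l\ne k$. On those rows and the columns of community $k$,

$$\widehat L_{ij}-L^*_{ij}=\beta_j(W_{ij}-G_{ij}),\qquad\beta_j=B_{lm_j}-B^*_{kk}.$$

Here $|\beta_j|\ge b/2$, and $G$ has rank at most $2r$ because rescaling columns preserves rank. Lemma B.4 and (A.4) give $cb^2u_h\le4q\eta u_h$, which is false for small $\eta$. Consequently:

> (∗) In all but $Q_1$ cells of the family, $z^T$ makes at most $2\bar t_h$ errors.

**Step 3: Merging.** Call a cell of side $h$ *bad* if it has more than $6\bar t_h$ errors at the end of stage $h$. We show by induction that there are at most $3Q_1$ bad cells. This is trivial for $h=1$.

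Let $h'=2^{j_0}h$, so that $2\bar t_h\ge6\bar t_{h'}$. Let $\Phi$ count the cells of side $h$ with more than $2\bar t_h$ errors. At the start of stage $h$, all of them lie in bad cells of side $h'$, so $\Phi\le3Q_12^{j_0d}$. By (∗), each overwrite removes at least $Q_1+1$ cells from this count and adds at most $Q_1$. The stage therefore ends after a bounded number of overwrites. If $3Q_1+1$ bad cells then remained, (∗) applied to them would permit another overwrite. This completes the induction.

Let $E_h$ count the errors outside bad cells at the end of stage $h$. Only boundedly many cells of side $h$ are overwritten or lie in a bad cell of side $h'$. Hence $E_h\le E_{h'}+C\bar t_h$, and $E_1\le6\bar t_1$. At the last stage $h\le Ch_*$, so summing the geometric series gives $E_h\le Cn\rho_n$. The bad cells of that stage hold at most $Cn\rho_n$ nodes. ∎

### A.4 Proof of Theorem 5.1

**The family.** Take a cell of side $h_1\in[h_*,2h_*)$. It contains at least $2\pi nh_1^d$ nodes. Let $h=\gamma h_1$, where $1/\gamma$ is a large integer fixed below. Some subcube $J$ of side $h$, with center $x_0$, contains a set $S$ of $\lfloor\pi nh^d\rfloor$ nodes.

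For $\omega\in\{0,1\}^S$, let $z_i^\omega=1+\omega_i$ on $S$ and $z_j^\omega=z_j^0$ elsewhere. At most $\pi nh_1^d$ labels change, so all presence conditions still hold with the constant $\pi$. For $j\notin S$, put $\beta_j=B_{2z_j^0}-B_{1z_j^0}$.

For each multi-index $\mathbf a$ with $|\mathbf a|\le s_0$, define

$$\chi_{\mathbf a}(x)=h^{-(|\mathbf a|-\alpha)_+}(x-x_0)^{\mathbf a},\qquad\varphi_{\mathbf a}(y)=\frac{h^{(|\mathbf a|-\alpha)_+}}{\mathbf a!}\,\partial_x^{\mathbf a}\|x-y\|^\alpha\Big|_{x=x_0},$$

except that $\varphi_{\mathbf a}(y)=0$ when $\|y-x_0\|<\sqrt d\,h$. These form vectors $\chi(x),\varphi(y)\in\mathbb R^{r_0}$. Derivatives of order $k$ of $\|x-y\|^\alpha$ are bounded by $C\|x-y\|^{\alpha-k}$. Therefore $|\varphi_{\mathbf a}|\le C$ on the unit cube. For $x\in J$, we have $|\chi_{\mathbf a}(x)|\le Ch^{\min(|\mathbf a|,\alpha)}$, and Taylor's theorem gives

$$\big|\|x-y\|^\alpha-\chi(x)^\top\varphi(y)\big|\le Ch^\alpha(1+\|y-x_0\|/h)^{\alpha-s_0-1}.\tag{A.5}$$

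None of these constants depends on $\gamma$.

Let $H$ be the permutation matrix that exchanges the coordinate $\mathbf a=0$ with one coordinate of degree $s_0$. Since $s_0\ge\alpha$ and $2\min(1,\alpha)\ge\alpha$,

$$|\chi(x)^\top H\chi(x')|\le Ch^\alpha\quad\text{for }x,x'\in J.\tag{A.6}$$

Set $\Theta^\omega_{0,ij}=v_i^\top Hv_j$, where

$$v_i=-\omega_i\chi(X_i)\quad(i\in S),\qquad v_j=\beta_jH\varphi(X_j)\quad(j\notin S).$$

This matrix is symmetric, has rank at most $r_0$, and has entries bounded in terms of $(d,\alpha,M_1)$.

**The laws are close.** Let $L^\omega$ be the resulting index matrix, and let $L^{\mathbf 0}$ correspond to $\omega=0$. The difference $L^\omega-L^{\mathbf 0}$ vanishes on $S^c\times S^c$. It is $O(h^\alpha)$ on $S\times S$ by (A.6). For $i\in S$ and $j\notin S$, it equals

$$\omega_i\beta_j\big(W_{ij}-\chi(X_i)^\top\varphi(X_j)\big).$$

Apply (A.5), and sum over the cells of side $h_1$ using Assumption 1 and $2(s_0+1-\alpha)>d$. This gives

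$$\sum_{i<j}(L^\omega_{ij}-L^{\mathbf 0}_{ij})^2\le C|S|h^{2\alpha}nh_1^d\le C\gamma^{2\alpha}|S|/\zeta_n.$$

Writing $P_{ij}^\omega$ for the link probabilities, we obtain

$$\mathbb E_{\mathbf 0}\Big(\frac{d\mathbb P_\omega}{d\mathbb P_{\mathbf 0}}\Big)^2=\prod_{i<j}\Big(1+\frac{(P^\omega_{ij}-P^{\mathbf 0}_{ij})^2}{P^{\mathbf 0}_{ij}(1-P^{\mathbf 0}_{ij})}\Big)\le e^{C\gamma^{2\alpha}|S|}\le e^{|S|/16}$$

for a small enough constant $\gamma$.

**The errors.** By Hoeffding's inequality, any fixed labeling $z$ satisfies $\operatorname{err}(z,z^\omega)\le|S|/(4n)$ for at most a fraction $K!\,e^{-|S|/8}$ of the vectors $\omega$. By the Cauchy–Schwarz inequality, every estimator therefore satisfies

$$2^{-|S|}\sum_\omega\mathbb P_\omega\Big(\operatorname{err}(\check z,z^\omega)\le\frac{|S|}{4n}\Big)\le\sqrt{K!}\,e^{-|S|/32}.$$

Since $|S|\ge cn\rho_n$, this is the first claim.

Given $\check\Theta_1$, label the nodes outside $S$ by $z^0$. Label each $i\in S$ by whichever of the rows $(B_{1z_j^0})_{j\notin S}$ and $(B_{2z_j^0})_{j\notin S}$ is closer to $(\check\Theta_{1,ij})_{j\notin S}$. Each mistake contributes at least $\frac14\sum_{j\notin S}\beta_j^2\ge\pi b^2n/4$ to the squared Frobenius error. So the second claim follows from the first.

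In the line case, $v_j=\beta_j(\operatorname{sign}(x_0-X_j),|x_0-X_j|)^\top$ for all but $o(n)$ nodes. A community with $|\beta_j|\ge b$ is present in every cell. Using two nonadjacent cells of side $1/8$ on the same side of $x_0$, we see that the eigenvalues of $n^{-1}\sum_jv_jv_j^\top$ are bounded away from zero. They are also bounded above, and $H$ is orthogonal. This proves the last claim. ∎

### A.5 Proof of Theorem 5.2

If $X_i$ and $X_j$ lie in the same half of the interval, then $B_{z_iz_j}=B_{z_i'z_j'}$. On the block $X_i<1/2\le X_j$, put $E_{ij}=B_{z_iz_j}-B_{z_i\sigma(z_j)}$. The rank of $E$ is at most that of $I_K-P_\sigma$, where $P_\sigma$ is the permutation matrix of $\sigma$. This is at most $K-1$, and it is one for a transposition.

On this block, set $G_{ij}=X_iE_{ij}$ and $G'_{ij}=X_jE_{ij}$. Extend both matrices by symmetry, with zeros on the two diagonal blocks. Since $W_{ij}=X_j-X_i$ on the block, the two index matrices coincide.

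Finally, the identity relabeling errs on a whole community in the right half. Every other relabeling errs on a whole community in the left half. Each such set has at least $\pi n/2$ nodes. ∎

## B Some Technical Lemmas

Assumptions 1 and 2 are in force throughout. For a window $T$ of side $h$, write $N=N(T)$, so that $\pi nh^d\le|N|\le w\bar fnh^d$. Let $Y_N$ be the adjacency matrix on $N$ and $P_N=\mathbb EY_N$.

**Lemma B.1.** *Fix $w$. With probability at least $1-1/n$, in every window the trimming of Section 3.2 deletes at most $6|N|$ links, and $\|Y^T-P_N\|_{op}\le C\sqrt{|N|\zeta_n}$.*

**Proof.** We use Theorem 2.1 of Le, Levina and Vershynin (2017). It concerns a graph on $m$ nodes with independent edges, with $\bar d=m\max_{ij}P_{ij}$ and any $a\ge1$. With probability at least $1-m^{-a}$, the following holds. If the weights of the edges at any set of at most $10m/\bar d$ nodes are reduced, and $d'$ is the resulting maximal degree, then the new adjacency matrix is within $Ca^{3/2}(\sqrt{\bar d}+\sqrt{d'})$ of the original expectation in spectral norm.

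Here $P_{ij}\le e^M\zeta_n$, so trimming $k=\lfloor e^{-M}/\zeta_n\rfloor$ nodes is permitted. Also $k<|N|$, because $|N|\zeta_n\ge\pi h_*^{-2\alpha}\to\infty$.

A given set of $k+1$ nodes meets at most $2|N|$ links in expectation. By Chernoff's bound and a union bound over at most $2^{|N|}$ sets, every such set meets at most $6|N|$ links with probability at least $1-e^{-|N|}$. On this event, $d'\le12|N|/(k+1)\le C|N|\zeta_n$.

There are at most $(2n)^w$ windows, and $|N|\ge\pi n^{2\alpha/(d+2\alpha)}$. A large constant $a$ and a union bound finish the proof. ∎

**Lemma B.2.** *With probability at least $1-2/n$, for all windows $T$ and all $\theta$ satisfying Assumption 2.1,*

$$\ell_T(\theta)-\ell_T(\theta^*)\le C|N|-c\zeta_n\|L(\theta)-L^*\|_T^2.$$

**Proof.** Put $\Delta=L(\theta)-L^*$ and $\xi=Y_N-P_N$, and let $\langle\cdot,\cdot\rangle_T$ be the inner product of $\|\cdot\|_T$. Since $\Lambda'(\log\zeta_n+x)\ge c\zeta_n$ for $|x|\le M$, the left side is at most $\langle\xi,\Delta\rangle_T-c\zeta_n\|\Delta\|_T^2$. It suffices to prove

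$$\langle\xi,\Delta\rangle_T\le C\sqrt{|N|\zeta_n}\,\|\Delta\|_T+C|N|.\tag{B.1}$$

Rounding $B$ to a grid of mesh $1/|N|$ changes both sides by $O(|N|)$, so we may assume that $B$ lies on this grid. There are then at most $e^{C|N|}$ choices of $B$ and of the labels on $N$.

For each choice, let $\Delta^\circ$ minimize $\|\Delta\|_T$ over the admissible $\Theta_0$. These matrices are deterministic and have bounded entries. By Bernstein's inequality and a union bound, they all satisfy (B.1) with probability at least $1-e^{-|N|}$.

For any other $\Theta_0$, the matrix $G=\Delta-\Delta^\circ$ on $N\times N$ has rank at most $2r$, has bounded entries, and satisfies $\|G\|_T\le2\|\Delta\|_T$. Including the diagonal, $\|G\|_F\le C\|\Delta\|_T+C\sqrt{|N|}$. By Lemma B.1,

$$2\langle\xi,G\rangle_T\le\sqrt{2r}\,\|Y^T-P_N\|_{op}\|G\|_F+C|N|\le C\sqrt{|N|\zeta_n}\,\|\Delta\|_T+C|N|.$$

Adding the bounds for $\Delta^\circ$ and $G$ proves (B.1). A union bound over the windows completes the proof. ∎

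The next two lemmas take the place of RSC. Two subsets of $N(I)$ form an *$\epsilon$-spread pair* in a cell $I$ of side $h$ if each has at least $\epsilon nh^d$ nodes. In the line case, we require instead that $I$ contain $2q+1$ disjoint intervals, each holding at least $\epsilon nh^d$ nodes of each set.

**Lemma B.3.** *For each $\epsilon>0$ there are $A,c>0$ with the following property. If $(R,S)$ is an $\epsilon$-spread pair in a cell of side $h\ge Ah_*$, then every matrix $G$ of rank at most $2r$ satisfies*

$$\sum_{i\in R,\ j\in S,\ i\ne j}(W_{ij}-G_{ij})^2\ge c\,nh^du_h.$$

**Proof.** By shrinking the sets and replacing $\epsilon$ by $\epsilon/3$, we may assume that they are disjoint. Suppose there is a sequence of counterexamples with $A\to\infty$ and $c\to0$.

Rescale the cell to the unit cube. Let $\mu$ and $\nu$ put mass $1/(nh^d)$ on each rescaled point of $R$ and of $S$, respectively. Along a subsequence, they converge weakly to measures $\mu_\infty$ and $\nu_\infty$. These limits have positive mass and, by Assumption 1, densities bounded by $\bar f$. In the line case we may also assume that the $2q+1$ intervals converge. Both limits then give positive mass to each limiting interval.

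For $q$-tuples $x$ and $y$, let $\varsigma(x,y)$ be the smallest singular value of $[\|x_a-y_{a'}\|^\alpha]_{a,a'\le q}$. Every $q\times q$ submatrix of $G$ is singular. So, at rescaled data points, $\varsigma^2$ is at most $h^{-2\alpha}$ times the sum of $(W_{ij}-G_{ij})^2$ over the corresponding submatrix. Integrating gives

$$\int\varsigma^2\,d\mu^{\otimes q}\,d\nu^{\otimes q}\le q^2\bar f^{\,2q-2}c\to0.$$

As $\varsigma$ is continuous, it vanishes on $(\operatorname{supp}\mu_\infty)^q\times(\operatorname{supp}\nu_\infty)^q$. Thus, for any distinct $x_1,\dots,x_q\in\operatorname{supp}\mu_\infty$, some nontrivial combination $f(y)=\sum_ac_a\|x_a-y\|^\alpha$ vanishes on $\operatorname{supp}\nu_\infty$. We show that this is impossible.

*Case $d\ge2$.* The function $f$ is real analytic on the connected set $\mathbb R^d\setminus\{x_1,\dots,x_q\}$ and vanishes on a set of positive measure. Hence $f\equiv0$. Only the $a$-th term can fail to be smooth at $x_a$, so $c_a=0$ for every $a$.

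*Case $d=1$, $\alpha\ne1$.* Let $y_0$ be a median of $\mu_\infty$. After a reflection if necessary, $\nu_\infty((y_0,\infty))>0$. Choose $x_1<\dots<x_q<y_0$. By analyticity, $f=0$ on $(x_q,\infty)$. The second derivative of $(y-x_q)^\alpha$ is unbounded as $y\downarrow x_q$, so $c_q=0$. Repeating the argument removes all the coefficients.

*Line case.* Choose $x_a$ in the interior of the $2a$-th limiting interval from the left. The function $f$ is affine on each of the $q+1$ components of $\mathbb R\setminus\{x_1,\dots,x_q\}$, and it vanishes on a subset of positive measure in each. Hence $f\equiv0$, and the jumps $2c_a$ of its slope are zero. ∎

**Lemma B.4.** *For each $\epsilon>0$ there are $A,c,Q>0$ with the following property. Consider a node set $S$ and $Q$ distinct cells of side $h\ge Ah_*$. Suppose that, for each of these cells $I$, every cell of side $h$ in $I^+$ contains at least $\epsilon nh^d$ nodes of $S$. Then one can select $q$ of them, $I_1,\dots,I_q$, such that with $T=\bigcup_aI_a^+$,*

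$$\sum_{a=1}^q\ \sum_{j\in S\cap N(T)}(W_{i_aj}-G_{aj})^2\ge cu_h$$

*for all nodes $i_a\in N(I_a)$ and all matrices $G$ of rank at most $2r$.*

**Proof.** In the line case, discard the two cells at the ends of the interval if they occur. We first claim that, for each remaining cell $I$, every $x\in I$ and every affine function $f$,

$$\sum_{j\in S\cap N(I^+)}\big(\|x-X_j\|^\alpha-f(X_j)\big)^2\ge c_0u_h.\tag{B.2}$$

Otherwise, rescale and pass to a limit as in Lemma B.3. We obtain a point $x$ and a nonzero absolutely continuous measure under which the Gram matrix of $1,y_1,\dots,y_d,\|x-y\|^\alpha$ is singular. Then $\|x-y\|^\alpha$ agrees with one affine function almost everywhere for this measure. Outside the line case, analyticity rules this out. In the line case, the measure has mass on both sides of $x$, where the slopes are $-1$ and $1$. This proves (B.2).

Given $\Gamma>0$, a greedy choice yields $q$ cells whose sets $I_a^+$ are at mutual distance at least $\Gamma h$, provided $Q$ is large. For $a\ne a'$, the Hessian of $y\mapsto\|X_{i_a}-y\|^\alpha$ on $I_{a'}^+$ is bounded by $C(\Gamma h)^{\alpha-2}$. This function is therefore within $C\Gamma^{\alpha-2}h^\alpha$ of an affine function there.

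Let $V=[W_{i_aj}]$, with columns in $S\cap N(T)$. Let $\Pi$ be the orthogonal projection that removes the least squares affine fit separately on each $S\cap N(I_a^+)$. The diagonal blocks of $V\Pi$ form $q$ orthogonal rows, each of squared norm at least $c_0u_h$ by (B.2). The other blocks have total squared norm at most $C\Gamma^{2\alpha-4}u_h$.

For large $\Gamma$, the $q$-th singular value of $V\Pi$, and hence that of $V$, is at least $\sqrt{c_0u_h}/2$. Since $G$ has rank less than $q$, the lemma follows. ∎

**Lemma B.5.** *Fix $w$ and a sufficiently large $C_\lambda$. For every $\delta>0$, one can choose $p,C_R,C_t$ so that the following holds on the event of Lemma B.1. In every window, all but $\bar t_h$ rows satisfy $\|\widetilde L_i-L_i^*\|^2\le\delta u_h$.*

**Proof.** All matrices have columns in $N$, and a set in a subscript selects rows. We have $c\le\psi'\le C$. With $Z=Y^T/\zeta_n$, Lemma B.1 gives $\|Z-\psi(L^*)\|_{op}\le\lambda$, since the diagonal contributes only $O(1)$.

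Cut the window into cubes of side $\gamma' h$ and apply (F1) on each. This gives a matrix $L^\circ$ of rank at most $p=r+K(d+1)w\gamma'^{-d}$ such that, for every $i$,

$$\|L_i^*-L_i^\circ\|^2\le\varepsilon^2:=C\gamma'^{2\alpha}u_h.$$

Choose $C_R\ge1$ with $C_Rt_h\ge p\lambda^2/\varepsilon^2$. Until the last paragraph of the proof, the constants $C$ and $C_1$ do not depend on $\gamma'$.

Consider one round, with $F=F^R$, $\Delta=F-L_R^*$ and $\Xi=\psi(F)-\psi(L_R^*)$. Optimality gives $Z_R-\psi(F)\in2\lambda\,\partial\|F\|_*$, so $\|\Xi\|_{op}\le3\lambda$. For any $S\subset R$, we have $c\|\Delta_S\|_F^2\le\langle\Xi_S,\Delta_S\rangle$ and $\|\Xi_S\|_F\le C\|\Delta_S\|_F$. Consequently, for any matrix $H$,

$$\langle\Xi_S,H\rangle\le3\lambda\sqrt{2p}\,\|H\|_F\quad\Longrightarrow\quad\|\Delta_S\|_F^2\le C\big(p\lambda^2+\|H-\Delta_S\|_F^2\big).\tag{B.3}$$

First take $S=R$ and $H=F-L_R^\circ$. We use the standard decomposition (Negahban and Wainwright, 2011). Let $H''$ be the projection of $H$, on both sides, onto the orthogonal complements of the singular spaces of $L_R^\circ$, and let $H'=H-H''$. Then $H'$ has rank at most $2p$, $\|H'\|_F\le\|H\|_F$, and $\|L_R^\circ+H''\|_*=\|L_R^\circ\|_*+\|H''\|_*$. Therefore

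$$\langle\Xi,H\rangle\le2\lambda(\|L_R^\circ\|_*-\|F\|_*)+\lambda\|H\|_*\le3\lambda\|H'\|_*\le3\lambda\sqrt{2p}\,\|H\|_F.$$

Since $|R|\ge C_Rt_h$, (B.3) yields $\|F-L_R^\circ\|_F^2\le C\varepsilon^2|R|$. The best rank-$p$ approximation $F'$ is at least as close to $F$. So every row removed in this round has $\|F_i-F_i'\|^2\le2C\varepsilon^2$.

Next let $S$ be any subset of the removed rows, and take $H=F'_S-L_S^\circ$. This matrix has rank at most $2p$, so the premise of (B.3) holds. Thus

$$\|\Delta_S\|_F^2\le C_1\varepsilon^2(C_Rt_h+|S|).$$

Applying this to the removed rows with $\|\Delta_i\|^2>2C_1\varepsilon^2$ shows that there are at most $C_Rt_h$ of them. Choose $\gamma'$ so that $2C_1\varepsilon^2\le\delta u_h$.

Each round at least halves $R$, and $|N|/t_h\le C(h/h_*)^{d+2\alpha}$. So there are at most $C\log(2h/h_*)$ rounds, after which fewer than $C_Rt_h$ rows are left. The number of exceptional rows is at most $Ct_h\log(2h/h_*)$, which is at most $\bar t_h$ for large $C_t$. ∎
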